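# The optimal number of runs for emulating bounded models with factorially decaying interactions

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the cost of emulation grows with the number $d$ of independent inputs for the following class of models. The output is bounded by one, the interactions of order $k$ have total variance at most $T^k/(k!)^\beta$ with $0<\beta\le1$, and the low-order cross-partial derivatives are square summable uniformly in $d$. No sparsity or ridge structure is assumed. If each run returns the exact cross-partial derivatives up to order $r$, then the optimal number of runs for a fixed, sufficiently small integrated mean squared error is of order
$$d^{\max(\lfloor 1/\beta\rfloor-r,\;0)} .$$
Linear emulators need arbitrarily high powers of $d$ as the tolerance decreases. The upper bound comes from a structure theorem: every such model is close to a polynomial in a dimension-free number of functions of interaction order at most $\lfloor1/\beta\rfloor$. For $\beta>1/2$, we give an explicit gradient-based emulator whose number of runs is independent of $d$ and quasi-polynomial in the accuracy. As an application, suppose that all cross-partial derivatives are bounded by one and the inputs are uniform on intervals of length $\delta$. Dimension-free emulation is then possible from gradients if and only if $\delta=O(d^{-1/2})$, and from outputs alone if and only if $\delta=o(d^{-1/2})$.

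## 1. Introduction

The derivative-based (Db) ANOVA of [19] writes a model exactly in terms of its cross-partial derivatives. Lamboni [20] turned this expansion into emulators and obtained dimension-free mean squared errors in two situations. In the first, all $2^d$ cross-partial derivatives are observed at each run, and a certain variance stays bounded. In the second, no derivative is observed, but each input is confined to an interval of length about $1/d$ ([20], Corollaries 5 and 7). For wider inputs, the derivative-free bounds of [20] call for up to $d^{2d_0}$ runs when the interactions are truncated at order $d_0$.

Adjoint methods supply the gradient, but not all $2^d$ derivatives. Moreover, on intervals of length $1/d$, a model with bounded derivatives has variance $O(1/d)$. The first width at which such a model need not be nearly constant is $d^{-1/2}$. At that width, interactions of every order can be present, and screening need not remove any input. We ask how many runs are necessary there, and which derivatives make this number independent of $d$.

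Known dimension-free results use additional structure. Tractability theory and sparse polynomial approximation assume that the importance of the inputs decays ([4, 26, 27]; see [18] for optimal sampling). Without such decay, uniform approximation of smooth functions is intractable [21]. Gradient-enhanced emulators have been studied under sparsity [1], for noisy data in fixed dimension [6], and on sparse grids, where the need for all mixed derivatives is a recognized obstacle [3]. Ridge recovery and active subspaces assume, or check on data, that the gradients lie near a low-dimensional space [5, 12].

The results closest to ours concern bounded functions on the discrete cube. Dinur, Friedgut, Kindler and O'Donnell [8] showed that such a function is close to a function of few variables if its variance beyond order $k$ is about $e^{-k^2}$ (see also [24]). Eskenazis and Ivanisvili [9] learned bounded functions of bounded order from $O(\log d)$ samples. Neither result covers factorial decay with $\beta\le1$, under which a model can depend equally on all its inputs.

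We show that a bounded output forces a different low-dimensional structure in this range. Under assumptions (A1)–(A3) below, there are three contributions:

- every model is close to a polynomial in a dimension-free number of functions of interaction order at most $p=\lfloor1/\beta\rfloor$ (Theorem 1);
- for $\beta>1/2$, the first-order Db-ANOVA terms, used as features instead of being averaged, give an explicit dimension-free emulator (Theorem 2);
- with derivatives up to order $r$, the optimal number of runs at a fixed small tolerance is of order $d^{\max(p-r,0)}$ (Theorem 3).

Section 2 contains the structure theorem. Section 3 gives the emulators, the lower bounds and the critical width of the inputs. Section 4 discusses examples, and Section 5 concludes. The longer proofs are in the appendices.

## General notation

The inputs are independent and continuous. After applying their distribution functions, we take $\mathbf X=(X_1,\dots,X_d)$ uniform on $[0,1]^d$, and all assumptions refer to the transformed model.

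We write $\|\cdot\|_s$ for the $L_s$ norm, $\|\cdot\|$ for the Euclidean norm of a vector, matrix or tensor, and $\|\cdot\|_{\rm op}$ for the operator norm. For a set $v$ of inputs, $\mathcal D^vf=(\prod_{j\in v}\partial_j)f$. The vector $\mathbf X^S$ is obtained from $\mathbf X$ by redrawing the inputs in $S$ independently.

The ANOVA decomposition is $f=\sum_uf_u$, and
$$V_k(f)=\sum_{|u|=k}\|f_u\|_2^2,\qquad f_{\le K}=\sum_{|u|\le K}f_u .$$
Thus $V_k(f)$ is the sum of the non-normalized Sobol' indices of order $k$. A function, possibly vector-valued, has *order at most* $K$ if $f=f_{\le K}$.

## 2. Hidden structure of bounded models

### 2.1. Assumptions

Fix $T>0$, $0<\beta\le1$ and an integer $r\ge0$. Throughout, $p=\lfloor1/\beta\rfloor$.

**Assumption (A1).** $\|f\|_\infty\le1$.

**Assumption (A2).** $V_k(f)\le T^k/(k!)^\beta$ for every $k\ge1$.

**Assumption (A3).** The cross-partial derivatives up to order $\max(r,1)$ are continuous, and $\sum_{|v|=l}\|\mathcal D^vf\|_4^2\le T^l$ for $1\le l\le\max(r,1)$.

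Let $\mathcal G_d(T,\beta,r)$ be the class of models satisfying (A1)–(A3). Bounds on the cross-partial derivatives give a sufficient condition.

**Proposition 1.** *Let $0\le\alpha<1/2$ and $\sum_j\delta_j^2\le T$. Suppose that (A1) holds and that $f$ has continuous cross-partial derivatives with $\|\mathcal D^vf\|_4\le(|v|!)^\alpha\prod_{j\in v}\delta_j$ for all $v$. Then $f\in\mathcal G_d(T,1-2\alpha,r)$ for every $r$.*

*Proof.* The Db-ANOVA [19, 20] reads
$$f_v(\mathbf x)=\mathbb E\Big[\mathcal D^vf(\mathbf X)\prod_{j\in v}\big(X_j-\mathbf 1_{X_j\ge x_j}\big)\Big],\tag{1}$$
so $\|f_v\|_2\le\|\mathcal D^vf\|_4$. It remains to use $\sum_{|v|=k}\prod_{j\in v}\delta_j^2\le T^k/k!$. □

### 2.2. Structure of the interactions

Divide $[0,1]$ into $q\ge2$ equal cells. A *step function* is constant on each of the resulting $q^d$ boxes. Let $\mathsf H_j\subset L_2$ be the space of centered step functions of $x_j$, and put
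$$\mathsf H(S)=\bigoplus_{j\in S}\mathsf H_j,\qquad \mathsf H=\bigoplus_{j=1}^d\mathsf H_j .$$

Let $\chi_j(\mathbf x)\in\mathsf H_j$ be $q$ times the indicator of the cell of $x_j$, minus one. Write $\chi=(\chi_j)_j$ and $\chi_S=(\chi_j)_{j\in S}$. Then $\langle a_j,\chi_j(\mathbf x)\rangle=a_j(x_j)$ for $a_j\in\mathsf H_j$, and $\|\chi_j\|^2\le q$. The vector $\chi(\mathbf X)$ is centered with identity covariance.

Let $\kappa_j(s)\in\mathsf H_j$ be obtained by averaging the kernel $x_j\mapsto s-\mathbf 1_{s\ge x_j}$ over each cell. Then $\|\kappa_j(s)\|\le1$. For $h\in C^1[0,1]$, Equation (1) gives
$$\mathbb E[h'(X_j)\kappa_j(X_j)]=\mathbb E[h(X_j)\chi_j(\mathbf X)]=\text{the projection of }h\text{ on }\mathsf H_j.\tag{2}$$

Let $g$ be the step function obtained by averaging $f$ over each box. It inherits (A1) and (A2), since averaging commutes with the ANOVA projections. For $T\ge1$ and $0<\varepsilon\le1/2$, choose
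$$q=\lceil\sqrt T/\varepsilon\rceil,\qquad K=\big\lceil(2eT)^{1/\beta}+2\log_2(1/\varepsilon)\big\rceil .\tag{3}$$
The Poincaré inequality on the boxes gives $\|f-g\|_2^2\le T/(\pi q)^2$. Also, $V_k(g)\le2^{-k}$ for $k>K$. Hence
$$\|f-g_{\le K}\|_2^2\le2\varepsilon^2 .\tag{4}$$

The function $g_{\le K}$ still has about $d^K$ coefficients. To find constraints on them, we use the multi-affine polynomial
$$G(a)=\mathbb E\Big[g(\mathbf X)\prod_{j=1}^d\big(1+a_j(X_j)\big)\Big],\qquad a\in\mathsf H .$$
It satisfies $G(\chi(\mathbf x))=g(\mathbf x)$. When all $a_j\ge-1$, the product is a probability density, and so $|G(a)|\le1$.

The main step is that $\nabla G$ cannot correlate with a vector field that loses its direction when any one of $p$ disjoint groups of inputs is redrawn.

**Lemma 1.** *There is $C=C(\beta)$ with the following property. Let $q,K\ge2$, $T\ge1$ and $0<\eta\le1/2$, and put $\lambda=(qKT/\eta)^{-CK}$ and $t=1-1/K$. Let $g$ be a step function satisfying (A1) and (A2). Let $y$ be an $\mathsf H$-valued step function of order at most $K$ such that*

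*(a) $\mathbb E\|y\|^2\le1$, and $\mathbb E\|y_j\|^2\le\lambda$ for every $j$;*

*(b) there are disjoint sets $S_1,\dots,S_p$ with $\mathbb E\langle y(\mathbf X),y(\mathbf X^{S_i})\rangle^2\le\lambda$ for every $i$.*

*Then $\big|\mathbb E\langle\nabla G(t\chi(\mathbf X)),y(\mathbf X)\rangle\big|\le\eta$.*

*Proof.* See Appendix A. □

The proof moves $G$ in the direction $y$. The tensor powers of $y$ have high order, whereas by (A2) the derivatives of $G$ have little variance at high order. The averaged restriction of $G$ to these lines is therefore close to a polynomial on an interval much longer than its degree. Being bounded, it has a small slope. Bernstein–Markov inequalities were applied to multi-affine extensions earlier in [2, 11].

Given disjoint groups of inputs $(S_i)_{i\in I}$ and $b\subseteq I$, put $\mathsf T_b=\bigotimes_{i\in b}\mathsf H(S_i)$. We regard $\mathsf T_b$ as a subspace of $L_2$, so that tensor products are pointwise products. A *$p$-product* is an element $\bigotimes_{b\in\pi}A_b$ of $\mathsf T_I$, where $\pi$ partitions $I$ into blocks of size at most $p$, $A_b\in\mathsf T_b$ and $\|A_b\|\le1$.

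**Lemma 2.** *For every $\eta>0$ there is $M=M(q,K,T,\beta,\eta)$ with the following property. If $f$ satisfies (A1) and (A2), and $1\le|I|\le K$, then the projection $F_I$ of $f$ on $\mathsf T_I$ is within $\eta$ of a sum of $M$ $p$-products.*

**Theorem 1.** *For every $\varepsilon>0$ there is $M=M(T,\beta,\varepsilon)$, independent of $d$, with the following property. For every $f\in\mathcal G_d(T,\beta,0)$, there are functions $h_1,\dots,h_M$ of order at most $p$ and a polynomial $\Psi$ of degree at most $M$ such that*
$$\|f-\Psi(h_1,\dots,h_M)\|_2\le\varepsilon .$$

*Proof of Lemma 2 and Theorem 1.* See Appendix B. □

For $\beta>1/2$ the functions $h_i$ are additive. The interactions of all orders are then generated by a dimension-free number of additive functions.

## 3. Emulators and their optimality

A *run of order $r$* at $\mathbf x$ returns the exact values $\mathcal D^vf(\mathbf x)$, $|v|\le r$. An emulator $\widehat f$ may choose its runs adaptively and at random. Its integrated mean squared error (IMSE) is $\mathbb E\|\widehat f-f\|_2^2$. Let $N_r(\varepsilon,\mathcal F)$ be the least $N\ge1$ for which some emulator with at most $N$ runs of order $r$ has IMSE at most $\varepsilon^2$ for every $f\in\mathcal F$.

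For a space $\mathcal V$ with orthonormal basis $(\psi_l)$ and a fresh sample $\mathbf X'_1,\dots,\mathbf X'_{n'}$, define the empirical projection
$$\widehat P_{\mathcal V}f=\sum_l\Big(\frac1{n'}\sum_{i=1}^{n'}f(\mathbf X_i')\psi_l(\mathbf X_i')\Big)\psi_l .$$
Under (A1), each coefficient has variance at most $1/n'$. With $P_{\mathcal V}$ the orthogonal projection,
$$\mathbb E\|\widehat P_{\mathcal V}f-P_{\mathcal V}f\|_2^2\le\dim\mathcal V/n' .\tag{5}$$

### 3.1. A dimension-free gradient-based emulator

Take $q$ and $K$ from (3), and let $\mathbf e_k$ be the $k$th elementary symmetric polynomial.

**Step 1.** Observe the gradient at independent uniform points $\mathbf X_1,\dots,\mathbf X_n$. Form the first-order Db-ANOVA terms
$$Z_i=\big(\partial_jf(\mathbf X_i)\,\kappa_j(X_{i,j})\big)_{j\le d}\in\mathsf H,\qquad\widehat\nu_j=\frac1n\sum_{i=1}^n\|Z_{i,j}\|^2 .$$
Let $\mathsf W$ be spanned by $Z_1,\dots,Z_n$ and by the spaces $\mathsf H_j$ of the $\min(n,d)$ inputs with the largest $\widehat\nu_j$.

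**Step 2.** With $n'$ further outputs, return $\widehat f=\widehat P_{\mathcal V}f$, where
$$\mathcal V=\operatorname{span}\big\{\mathbf e_k\big(w_1(x_1),\dots,w_d(x_d)\big):\ w\in\mathsf W,\ 0\le k\le K\big\}.$$

**Theorem 2.** *Let $1/2<\beta\le1$, $T\ge1$ and $0<\varepsilon\le1/2$. There are $n$ and $n'$, depending only on $(T,\beta,\varepsilon)$, with*
$$n+n'\le(T/\varepsilon)^{C(\beta)K^2},$$
*such that $\mathbb E\|\widehat f-f\|_2^2\le5\varepsilon^2$ for every $d$ and every $f\in\mathcal G_d(T,\beta,1)$.*

*Proof.* See Appendix C. □

For fixed $T$ and $\beta$, the number of runs is $\exp(O(\log^3(1/\varepsilon)))$.

### 3.2. The optimal number of runs for every derivative order

**Theorem 3.** *Let $T>0$, $0<\beta\le1$ and $r\ge0$. There are $c,\varepsilon_0>0$, depending only on $(T,\beta,r)$, such that for every $0<\varepsilon\le\varepsilon_0$ and every $d$,*
$$c\,d^{\max(\lfloor1/\beta\rfloor-r,\,0)}\le N_r\big(\varepsilon,\mathcal G_d(T,\beta,r)\big)\le C(T,\beta,\varepsilon)\,d^{\max(\lfloor1/\beta\rfloor-r,\,0)} .$$

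*Proof.* See Appendices D and E. □

The exponent does not depend on $\varepsilon$. Each derivative order saves exactly one factor $d$ until order $p$ is reached. In particular, the condition $\beta>1/2$ in Theorem 2 is necessary.

### 3.3. The critical width of the inputs

Let $\mathcal B_d(\delta)$ be the class of models with continuous cross-partial derivatives and $\|\mathcal D^vf\|_\infty\le\delta^{|v|}$ for all $v$, including $v=\emptyset$. These are the rescaled versions of models whose cross-partial derivatives are bounded by one, with inputs uniform on intervals of length $\delta$. Continuous densities bounded below by $\rho_{\min}$ on intervals, as in [20], lead to models in $\mathcal B_d(1/\rho_{\min})$. By Proposition 1, $\mathcal B_d(\delta)\subset\mathcal G_d(d\delta^2,1,r)$.

Call an emulator *linear* if, given its internal randomness, its design is fixed and its output is linear in the observations. The emulators of [20] with a fixed structure are linear. So are kriging with a fixed kernel and least squares in a fixed basis, on non-adaptive designs.

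**Proposition 2.** *Put $T=d\delta^2$. The worst-case IMSE over $\mathcal B_d(\delta)$ satisfies the following bounds, where $c>0$ is absolute.*

*(i) With $N\le\sqrt T$ runs of any order, it is at least $c$.*

*(ii) With $N\le d/2$ runs of order zero, it is at least $c\min(1,T)$.*

*(iii) Fix $T$, $r$ and $k>r$. There is $c'>0$ such that, for all large $d$ and with $N\le c'd^{k-r}$ runs of order $r$, it is at least $c'$ for linear emulators and at least $c'/d$ for all emulators.*

*Proof.* See Appendix F. □

Say that widths $(\delta_d)$ *allow dimension-free emulation* if $\sup_dN_r(\varepsilon,\mathcal B_d(\delta_d))<\infty$ for every $\varepsilon>0$.

**Corollary 1.** *With gradients, the widths $(\delta_d)$ allow dimension-free emulation if and only if $\delta_d=O(d^{-1/2})$. The condition is the same when all cross-partial derivatives are observed. Without derivatives, the condition is $\delta_d=o(d^{-1/2})$. For $\delta_d=\sqrt{T/d}$ and fixed small $\varepsilon$, the optimal number of derivative-free runs is of order $d$.*

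*Proof.* The lower bounds are parts (i) and (ii) of Proposition 2. The upper bounds for $\delta_d=O(d^{-1/2})$ follow from Theorems 2 and 3 with $\beta=1$. If $d\delta_d^2\to0$, the Poincaré inequality shows that the variance tends to zero uniformly over the class. The constant emulator $f(\mathbf X_1)$ then suffices for all but finitely many $d$, and Theorem 3 covers the others. □

**Remark.** By part (ii) with $N=\lfloor d/2\rfloor$, a derivative-free IMSE bound $C/N$ on $\mathcal B_d(\delta_d)$, uniform in $d$ and $N$, forces $\delta_d=O(1/d)$. The width used in [20] is thus necessary for a dimension-free parametric rate on this class. By part (iii), at the critical width no fixed derivative order gives a bound $CN^{-s}$ with $s>0$ uniformly in $d$. Hence the cost in Theorem 2 cannot be made polynomial in $1/\varepsilon$.

## 4. Illustrations

Theorem 3 gives the following orders for the number of runs.

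| Decay of the interactions | Outputs only | Gradients | Second order |
|---|---|---|---|
| $1/2<\beta\le1$ | $d$ | $1$ | $1$ |
| $1/3<\beta\le1/2$ | $d^2$ | $d$ | $1$ |
| $1/4<\beta\le1/3$ | $d^3$ | $d^2$ | $d$ |

The models $\cos\big(\omega+\sqrt{T/d}\sum_j\pm(x_j-\tfrac12)\big)$ belong to the first row. All their inputs are equally important. They are the models on which linear emulators need arbitrarily high powers of $d$ (Appendix F).

The lower bounds in the table come from $\sin(aQ)$, where $Q$ is a random polynomial of order $p$. Making $Q$ bounded in this way creates interactions whose variances are at most of size $T^k/(k!)^{1/p}$. Theorem 3 shows that this difficulty disappears for any larger exponent $\beta$.

Assumption (A1) is essential. For every $k$ and small $a$, the polynomials $aQ$ of order $k$ satisfy (A2) and (A3) with high probability, and by (E.2) below they need of order $d^{k-r}$ runs at least.

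## 5. Conclusion

For bounded models with factorially decaying interactions and summable derivatives, the cost of emulation at a fixed small tolerance is governed by $\lfloor1/\beta\rfloor$, and not by the order at which the ANOVA is truncated. For bounded cross-partial derivatives, gradients give dimension-free emulation at every input width at which all $2^d$ derivatives do.

The results concern exact runs and integrated errors, and they are sharp in $d$ only. The constants in Theorem 2 are large. Those in Theorem 1 and in the upper bound of Theorem 3 come from a compactness argument and are not explicit. The optimal dependence on $T$ and $\varepsilon$ remains open.

## Appendix A. Proof of Lemma 1

We use hypercontractivity ([23], Theorem 10.21). On a product of finite probability spaces whose atoms have mass at least $\alpha$, a real function $h$ of order at most $k$ satisfies
$$\|h\|_s\le((s-1)/\alpha)^{k/2}\|h\|_2,\qquad s\ge2 .$$
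By Minkowski's inequality, vector-valued step functions of order at most $K$ therefore satisfy
$$\mathbb E\|h\|^4\le(3q)^{2K}(\mathbb E\|h\|^2)^2.\tag{A.1}$$

**Parameters.** Since $\beta(p+1)>1$, we can fix $\theta\in(0,1)$ with $\gamma:=\beta-1/(1+p\theta)>0$. Put
$$\Lambda=\frac{4\sqrt K}{\eta},\qquad\mu=\frac{\eta}{36\Lambda},\qquad J_0=\big\lceil(eT/\mu^2)^{1/\gamma}\big\rceil,\qquad L=\frac{J_0}{6\mu},$$
$$J_1=\lceil30(p+1)L^2\rceil,\qquad B_0=2(6q^3J_1)^K,\qquad\rho=\sqrt\lambda .$$
The numbers $\Lambda,1/\mu,J_0,L,J_1$ are bounded by a power of $qKT/\eta$ that depends only on $\beta$. For $C(\beta)$ large enough,
$$\rho\le\frac1q,\qquad q^2(KL)^4(3q)^{2K}\lambda\le\Lambda^{-2},\qquad p(p+1)J_1B_0\rho^{1-\theta}\le\mu^2.\tag{A.2}$$

**Step 1: truncation.** Let $\mathcal E$ be the event that $\|y(\mathbf X)\|\le\Lambda$ and that each function $y_j(\mathbf X)\in\mathsf H_j$ is bounded in absolute value by $1/(KL)$. We have $\sup|a_j|\le\sqrt q\|a_j\|$ on $\mathsf H_j$. By (a) and (A.1), $\sum_j\mathbb E\|y_j\|^4\le(3q)^{2K}\lambda$. Markov's inequality and (A.2) give $\mathbb P(\mathcal E^c)\le2\Lambda^{-2}$. Define
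$$z=\Lambda^{-1}y\,\mathbf 1_{\mathcal E},\qquad\varphi(s)=\mathbb E\,G\big(t\chi(\mathbf X)+sz(\mathbf X)\big).$$
Then $\|z\|\le1$, and $t\chi_j+sz_j\ge-1$ for $|s|\le L$. So the polynomial $\varphi$ is bounded by one on $[-L,L]$.

For $a=t\chi(\mathbf x)$, the number $\langle\nabla G(a),w\rangle$ is the mean of $g\sum_jw_j/(1+a_j)$ under the density $\prod_j(1+a_j)$. Under this density, the summands $w_j/(1+a_j)$ are independent and centered. Their variances are at most $K\|w_j\|^2$, because $1+a_j\ge1/K$. Hence $\|\nabla G(a)\|\le\sqrt K$, and
$$\big|\mathbb E\langle\nabla G(t\chi),y\rangle-\Lambda\varphi'(0)\big|\le\sqrt K\,\mathbb P(\mathcal E^c)^{1/2}\le\eta/2.\tag{A.3}$$

**Step 2: the tensor powers of $z$ have high order.** Fix $i$, and identify each input with its cell. For $|\sigma|\le1/q$, define a pair $(\mathbf X,\mathbf X')$ independently across the inputs. For $j\notin S_i$, take $X'_j=X_j$. For $j\in S_i$, give the pair of cells $(x,x')$ the mass $q^{-2}\big(1+\sigma(q\mathbf 1_{x=x'}-1)\big)$. Every vector-valued step function $h$ satisfies
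$$\mathbb E_\sigma\langle h(\mathbf X),h(\mathbf X')\rangle=\sum_u\sigma^{|u\cap S_i|}\,\mathbb E\|h_u\|^2.\tag{A.4}$$

Put $\zeta=\langle y(\mathbf X),y(\mathbf X')\rangle$ and apply (A.4) to $h=y\otimes y$. Then $\mathbb E_\sigma\zeta^2$ is a polynomial in $\sigma$ with nonnegative coefficients. Their sum is $\mathbb E\|y\|^4$, and the constant term is at most $\lambda$ by (b). Thus
$$\mathbb E_\rho\zeta^2\le\mathbb E_\rho\zeta^2+\mathbb E_{-\rho}\zeta^2\le2\big(\lambda+\rho^2\mathbb E\|y\|^4\big)\le4(3q)^{2K}\rho^2 .$$

As a function of the pairs $(X_j,X_j')$, $\zeta$ has order at most $2K$. For $\sigma=\rho$, all atoms have mass at least $1/(2q^2)$. Hypercontractivity gives $\mathbb E_\rho|\zeta|^J\le(B_0\rho)^J$ for $2\le J\le J_1$.

Now apply (A.4) to $z^{\otimes J}$, using $|\langle z(\mathbf X),z(\mathbf X')\rangle|\le|\zeta|$. The components with $|u\cap S_i|\le\theta J$ have total squared norm at most $\rho^{-\theta J}(B_0\rho)^J$. If $|u|\le p\theta J$, then $|u\cap S_i|\le\theta J$ for some $i$. Therefore
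$$\mathbb E\big\|(z^{\otimes J})_{\le p\theta J}\big\|^2\le p\,(B_0\rho^{1-\theta})^J,\qquad2\le J\le J_1.\tag{A.5}$$

**Step 3: the higher derivatives of $\varphi$.** We have $\varphi^{(J)}(0)=\mathbb E\langle\psi_J,z^{\otimes J}\rangle$, where $\psi_J(\mathbf x)=\nabla^JG(t\chi(\mathbf x))$. Expand $G$ in monomials, using orthonormal bases of the $\mathsf H_j$. The part of $\psi_J$ of order $k-J$ has squared norm
$$t^{2(k-J)}\frac{k!}{(k-J)!}V_k(g)\le k^JV_k(g).$$
Since $\sum_kV_k(g)\le1$, the part of order at most $p\theta J$ has squared norm at most $((p+1)J)^J$. For $J\ge J_0$, (A2) bounds the squared norm of the remaining part by
$$\sum_{k>(1+p\theta)J}k^{k/(1+p\theta)}(eT)^kk^{-\beta k}\le\sum_{k>J}(eTk^{-\gamma})^k\le\mu^{2J}.$$
With (A.5) and (A.2), this gives
$$|\varphi^{(J)}(0)|\le2\mu^J\quad(J_0\le J\le J_1),\qquad|\varphi^{(J)}(0)|\le2((p+1)J)^{J/2}\quad(J>J_1).$$

**Step 4: conclusion.** By $J!\ge(J/e)^J$ and the choices of $L$ and $J_1$,
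$$|\varphi^{(J)}(0)|L^J/J!\le2^{1-J}\qquad\text{for every }J\ge J_0 .$$
The Taylor polynomial of $\varphi$ of degree $J_0-1$ is therefore bounded by $3$ on $[-L,L]$. Bernstein's inequality at the midpoint gives $|\varphi'(0)|\le3J_0/L=18\mu$. Hence $\Lambda|\varphi'(0)|\le\eta/2$, and (A.3) completes the proof. □

## Appendix B. Proofs of Lemma 2 and Theorem 1

We may assume $T\ge1$ and $K\ge2$. For $B\in\mathsf T_b$ and $\emptyset\ne c\subsetneq b$, let $B_c$ be the matrix with rows indexed by a basis of $\mathsf T_c$ and columns by a basis of $\mathsf T_{b\setminus c}$. Put $\tau(B)=\max_c\|B_c\|_{\rm op}$. Tensors with small $\tau(B)$, and decompositions into them, come from the theory of Gaussian polynomials [7, 17, 22].

**Step 1: large blocks with small $\tau$ do not correlate with $f$.** Let $b\subseteq I$ with $|b|>p$, and let $B\in\mathsf T_b$ and $\omega\in\mathsf T_{I\setminus b}$ have norms at most one. We claim that
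$$\langle F_I,B\otimes\omega\rangle\to0\quad\text{as }\tau(B)\to0,\tag{B.1}$$
uniformly in $d$, $f$, $\omega$ and the groups.

Relabel the groups so that $1\in b$. Contract every other index of $B$ with the corresponding $\chi_{S_i}(\mathbf x)$, and multiply by $\omega(\mathbf x)$. This defines $y(\mathbf x)\in\mathsf H(S_1)$. All ANOVA components of $y$ have order $|I|-1$, and $y$ does not depend on the inputs in $S_1$. Hence
$$\mathbb E\langle\nabla G(t\chi),y\rangle=t^{|I|-1}\langle F_I,B\otimes\omega\rangle,\qquad t^{|I|-1}\ge1/e .$$
Also, $\mathbb E[yy^\top]=\|\omega\|^2B_{\{1\}}B_{\{1\}}^\top$. Thus $\mathbb E\|y\|^2\le1$ and $\mathbb E\|y_j\|^2\le q\,\tau(B)^2$.

Fix $i\in b\setminus\{1\}$ and write $y=\omega R\chi_{S_i}$, where the random matrix $R$ depends only on the groups in $b\setminus\{1,i\}$. Then
$$\mathbb E\langle y(\mathbf X),y(\mathbf X^{S_i})\rangle^2=\mathbb E\omega^4\;\mathbb E\|R^\top R\|^2 .$$
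The matrix $R^\top R$ is obtained from two copies of $B$ as follows. Their indices $1$ are contracted with each other. For each $l\in b\setminus\{1,i\}$, their two indices $l$ are contracted with $\chi_{S_l}\chi_{S_l}^\top=\mathrm{Id}+\Xi_l$.

The $\Xi_l$ are independent and centered, and $\mathbb E\langle A,\Xi_l\rangle^2\le q\|A\|^2$ for every matrix $A$. Indeed, the off-diagonal blocks of $A$ contribute at most twice their squared norm. The diagonal blocks contribute at most $q$ times theirs, since $\|\chi_j\|^2\le q$. The two contributions are uncorrelated.

Expanding in the $\Xi_l$ gives orthogonal terms. They are indexed by the sets $c$ of directly contracted indices, with $1\in c$ and $i\notin c$. The term of $c$ has second moment at most $q^K\|B_c^\top B_c\|^2\le q^K\tau(B)^2$. With (A.1),
$$\mathbb E\langle y(\mathbf X),y(\mathbf X^{S_i})\rangle^2\le(3q)^{2K}(2q)^K\tau(B)^2 .$$
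There are at least $p$ choices of $i$, so Lemma 1 proves (B.1).

**Step 2: proof of Lemma 2.** Suppose that the lemma fails. Then there is a sequence of models and groups, with a common index set $I$, whose $n$th tensor $F_I^{(n)}$ is not within $\eta$ of any sum of $n$ $p$-products.

Fix a free ultrafilter. Let $\mathbf T_b$ be the Hilbert ultraproduct of the spaces $\mathsf T_b^{(n)}$ [16]. It consists of bounded sequences, with the limit inner product, modulo those of norm zero. Tensor products act termwise, and norms multiply.

Call $B\in\mathbf T_b$ *primitive* if it is orthogonal to every product $A\otimes A'$ over a nontrivial splitting of $b$. For $|b|=1$, every element is primitive. For $|b|\ge2$, testing against leading singular vectors shows that $B$ is primitive exactly when $\tau(B^{(n)})\to0$ along the ultrafilter. By induction on $|b|$, the products of primitive elements over partitions of $b$ span a dense subspace of $\mathbf T_b$.

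Let $\mathbf S\subset\mathbf T_I$ be the closed span of the products whose blocks all have size at most $p$. Let $\mathbf N$ be the closed span of the elements $B\otimes\omega$ with $B$ primitive on a block $b$ of size greater than $p$. By the previous paragraph, $\mathbf S+\mathbf N$ is dense.

These two spaces are orthogonal. A generator of $\mathbf S$ can be written as $A\otimes A'$ over a splitting of $I$ that cuts $b$ into nonempty parts $c$ and $b\setminus c$. Regard all four tensors as matrices. For each $n$,
$$|\langle A\otimes A',B\otimes\omega\rangle|=|\operatorname{tr}(A^\top B_cA'\omega^\top)|\le\|B_c\|_{\rm op}\|A\|\|A'\|\|\omega\|,$$
and the right side tends to zero. Thus $\mathbf S=\mathbf N^\perp$.

By (B.1), the sequence $(F_I^{(n)})$ is orthogonal to $\mathbf N$. It is therefore within $\eta/2$ of a finite sum of generators of $\mathbf S$. After repeating and rescaling terms, we may represent each generator by a sequence of $p$-products. For infinitely many $n$, the tensor $F_I^{(n)}$ is then within $\eta$ of a sum of a fixed number of $p$-products. This is a contradiction. □

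**Step 3: proof of Theorem 1.** Take $\varepsilon\le1/2$, and $q,K$ from (3). Assign the inputs independently and uniformly to $n_g=\lceil K^2/\varepsilon^2\rceil$ groups. The spaces $\mathsf T_I$, for $I\subseteq\{1,\dots,n_g\}$, are mutually orthogonal.

The sum $\sum_{|I|\le K}F_I$ consists of the components $g_u$ with $|u|\le K$ whose inputs lie in distinct groups. Each component is omitted with probability at most $\varepsilon^2$. By (4),
$$\mathbb E\Big\|f-\sum_{|I|\le K}F_I\Big\|_2^2\le3\varepsilon^2.\tag{B.2}$$

Fix a grouping that satisfies this bound, and apply Lemma 2 to each nonempty $I$ with
$$\eta=\varepsilon\,(n_g+1)^{-K/2}.\tag{B.3}$$
The total squared error is at most $4\varepsilon^2$. Each $p$-product is a product of at most $K$ functions of order at most $p$. Replacing $\varepsilon$ by $\varepsilon/2$ completes the proof. □

## Appendix C. Proof of Theorem 2

Let $G_{\le K}$ be the polynomial associated with $g_{\le K}$, and put
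$$\Gamma=\mathbb E\big[\nabla G_{\le K}(\chi)\nabla G_{\le K}(\chi)^\top\big].$$
Then $\operatorname{tr}\Gamma=\sum_{k\le K}kV_k(g)\le K$.

**Step 1: $\Gamma$ has few significant eigenvalues.** Take $\lambda$ from Lemma 1 with $\eta=\varepsilon^2/(e\sqrt K)$. Remove the inputs whose diagonal block of $\Gamma$ has trace above $\lambda$. Let $\Gamma'$ be the compression of $\Gamma$ to the remaining inputs. Within their space, let $\Pi$ project on the eigenvectors of $\Gamma'$ with eigenvalue at most $\lambda$. At most $K/\lambda$ inputs and $K/\lambda$ eigenvectors were removed. So the range of $\Pi$ has codimension at most $m=\lceil qK/\lambda\rceil$ in $\mathsf H$.

The field $y=K^{-1/2}\Pi\nabla G_{\le K}(\chi)$ has second moment matrix $\Gamma_y=\Pi\Gamma'\Pi/K$. This matrix satisfies $\operatorname{tr}\Gamma_y\le1$, $\Gamma_y\preceq\Gamma'$ and $\Gamma_y\preceq\lambda\,\mathrm{Id}$. The first two facts give condition (a). Since $p=1$, condition (b) holds with $S_1=\{1,\dots,d\}$, because $\operatorname{tr}\Gamma_y^2\le\lambda$.

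Replacing $\chi$ by $t\chi$ multiplies the part of $\nabla G(\chi)$ of order $k-1$ by $t^{k-1}$, which is at least $1/e$ for $k\le K$. Lemma 1 gives
$$\frac{\operatorname{tr}(\Pi\Gamma)}{e\sqrt K}\le\mathbb E\langle\nabla G(t\chi),y\rangle\le\eta .$$
Hence the eigenvalues of $\Gamma$ beyond the largest $m$ sum to at most $\varepsilon^2$.

**Step 2: the sampled gradients find the significant directions.** Let $Z=Z(\mathbf X)$ be distributed as $Z_1$. Put $\Sigma=\mathbb E[ZZ^\top]$, $\widehat\Sigma=n^{-1}\sum_iZ_iZ_i^\top$ and $\nu_j=\mathbb E\|Z_j\|^2$, where $Z_j$ now denotes the component of $Z$ in $\mathsf H_j$. By (A3), $\mathbb E\|Z\|^4\le T^2$. So both $\mathbb E\|\widehat\Sigma-\Sigma\|$ and $\mathbb E\|\widehat\nu-\nu\|$ are at most $T/\sqrt n$.

For $a\in\mathsf H$, put $h=\langle a,\nabla G_{\le K}(\chi)\rangle$, and let $\mathbb E_j$ denote integration in $x_j$. By (2),
$$\|h\|_2^2=\sum_j\mathbb E[(\mathbb E_jh)\,a_jf]=\sum_j\mathbb E\big[(\mathbb E_jh)\langle a_j,Z_j\rangle\big].$$
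Write $\mathbb E_jh=h-(h-\mathbb E_jh)$, and use $\sum_j\|h-\mathbb E_jh\|_2^2\le K\|h\|_2^2$. The Cauchy–Schwarz inequality yields
$$a^\top\Gamma a=\|h\|_2^2\le2a^\top\Sigma a+2K\sum_j\nu_j\|a_j\|^2 .$$

If $a\perp\mathsf W$, then $\widehat\Sigma a=0$ and $a_j=0$ for the selected inputs. Every other input has $\widehat\nu_j\le n^{-1}\sum_l\widehat\nu_l$. With $\Pi'=\mathrm{Id}-P_{\mathsf W}$, it follows that
$$\mathbb E\|\Pi'\Gamma\Pi'\|_{\rm op}\le6KT/\sqrt n .$$
Take $n=\lceil(6KTm/\varepsilon^2)^2\rceil$. Eigenvalue interlacing and Step 1 give
$$\mathbb E\operatorname{tr}(\Pi'\Gamma)\le m\,\mathbb E\|\Pi'\Gamma\Pi'\|_{\rm op}+\varepsilon^2\le2\varepsilon^2 .$$

**Step 3: these directions generate the interactions.** For a symmetric tensor $A\in\mathsf H^{\otimes k}$, let $A^\circ$ be obtained by deleting the entries with two indices in the same $\mathsf H_j$. Put $\mathcal I_k(A)=\langle A^\circ,\chi^{\otimes k}\rangle/\sqrt{k!}$. Then
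$$\|\mathcal I_k(A)\|_2\le\|A\|,\qquad\mathcal I_k(w^{\otimes k})=\sqrt{k!}\,\mathbf e_k\big(w_1(x_1),\dots,w_d(x_d)\big).$$
By polarization, $\mathcal V$ is spanned by the images of the symmetric tensors over $\mathsf W$ of orders $0,\dots,K$. Since $\dim\mathsf W\le nq$, we have $\dim\mathcal V\le(nq+1)^K$.

With $A_k=\nabla^kG(0)/\sqrt{k!}$, we have $g_{\le K}=\sum_{k\le K}\mathcal I_k(A_k)$. Therefore
$$\operatorname{dist}(g_{\le K},\mathcal V)^2\le\sum_{k=1}^K\|A_k-P_{\mathsf W}^{\otimes k}A_k\|^2\le\sum_{k=1}^Kk\|(\Pi'\otimes\mathrm{Id})A_k\|^2=\operatorname{tr}(\Pi'\Gamma).$$

Take $n'=\lceil(nq+1)^K/\varepsilon^2\rceil$. The three errors $f-g_{\le K}$, $g_{\le K}-P_{\mathcal V}f$ and $P_{\mathcal V}f-\widehat f$ are orthogonal. By (4), Step 2 and (5), the IMSE is at most $5\varepsilon^2$. Finally, $m\le(T/\varepsilon)^{C(\beta)K}$, which gives the stated bound on $n+n'$. □

## Appendix D. Proof of the upper bound in Theorem 3

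Assume $T\ge1$ and $\varepsilon\le1/2$. Draw the random grouping of (B.2), take $\eta$ from (B.3) and $M$ from Lemma 2, and put
$$\tau=\frac{\eta^2}{3KM},\qquad s_*=\lceil M^2/\eta^4\rceil,\qquad p'=\max(p-r,0).$$
We estimate each $F=F_I$ with mean squared error at most $17\eta^2$, using $O(d^{p'})$ runs. The sum of the estimates then has IMSE at most $20\varepsilon^2$, which suffices after rescaling $\varepsilon$. For $I=\emptyset$, use a sample mean.

**Stage 1: candidate factors.** Fix $b\subseteq I$ with $1\le|b|\le p$. Freeze at $\mathbf x$ the inputs outside the groups of $b$. Let $Z_b(\mathbf x)$ be the projection of the resulting function on $\mathsf T_b$. Then $\|Z_b\|\le1$, and
$$\langle F,A\otimes\omega\rangle=\mathbb E\big[\langle A,Z_b(\mathbf X)\rangle\,\omega(\mathbf X)\big],\qquad A\in\mathsf T_b,\ \omega\in\mathsf T_{I\setminus b}.\tag{D.1}$$

Choose $b'\subseteq b$ with $|b'|=\min(r,|b|)$. Let $\mathbf Y$ be obtained from $\mathbf X$ by redrawing the groups of $b$. One run at $\mathbf Y$ provides
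$$\widetilde Z_b=\sum_v\mathcal D^vf(\mathbf Y)\bigotimes_{j\in v}\kappa_j(Y_j)\otimes\bigotimes_{i\in b\setminus b'}\chi_{S_i}(\mathbf Y),$$
where $v$ takes exactly one input from each group of $b'$. By (2), $\mathbb E[\widetilde Z_b\mid\mathbf X]=Z_b(\mathbf X)$. By (A1) and (A3), $\mathbb E\|\widetilde Z_b\|^2\le T^p(qd)^{p'}$.

Draw $\mathbf X_1,\dots,\mathbf X_n$. At each of these points, average $\lceil nT^p(qd)^{p'}\rceil$ conditionally independent copies of $\widetilde Z_b$ to obtain $\overline Z_l$. Let $\mathsf U_b$ be the span of the $\overline Z_l$. Let $\Sigma_b$ and $\widehat\Sigma_b$ be the true and empirical second moment matrices of $Z_b$. For every unit vector $A\perp\mathsf U_b$,
$$A^\top\Sigma_bA\le\|\Sigma_b-\widehat\Sigma_b\|+\frac1n\sum_l\|Z_b(\mathbf X_l)-\overline Z_l\|^2 .$$
The right side has mean at most $2/\sqrt n$. By Markov's inequality and (D.1), we can choose $n$ independent of $d$ so that, with probability at least $1-\eta^2$,
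$$|\langle F,A\otimes\omega\rangle|\le\tau\|A\|\|\omega\|\qquad\text{for all }b,\ A\perp\mathsf U_b\text{ and }\omega.\tag{D.2}$$

**Stage 2: assembling the factors.** This is an energy increment argument, as in [13]. Start with $\mathcal V_0=\{0\}$ and $\widehat F_0=0$. For $s=0,\dots,s_*-1$, proceed as follows.

1. Regard $\widehat F_s$ as a matrix with rows in $\mathsf T_b$. Enlarge $\mathsf U_b$ to $\mathsf U_{b,s}$ by adding its left singular vectors with singular value above $\tau$.
2. Put $\mathcal V_{s+1}=\mathcal V_s+\sum_\pi\bigotimes_{b\in\pi}\mathsf U_{b,s}$, where $\pi$ runs over the partitions of $I$ into blocks of size at most $p$.
3. Let $\widehat F_{s+1}$ be $\widehat P_{\mathcal V_{s+1}}f$, computed from fresh runs and projected on the unit ball.

We have $\dim\mathsf U_{b,s}\le n+\tau^{-2}$, so all dimensions are bounded independently of $d$. By (5), a number of runs independent of $d$ ensures that $\|\widehat F_s-P_{\mathcal V_s}F\|\le\tau$ for all $s$, with probability at least $1-\eta^2$. Assume this event and (D.2).

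Put $R_s=F-P_{\mathcal V_s}F$. For $A\perp\mathsf U_{b,s}$,
$$|\langle R_s,A\otimes\omega\rangle|\le3\tau\|A\|\|\omega\|.\tag{D.3}$$
Suppose that $\|R_s\|>2\eta$. The sum given by Lemma 2 has inner product at least $\|R_s\|^2-\eta\|R_s\|\ge2\eta^2$ with $R_s$. So one of its $p$-products has inner product at least $2\eta^2/M$.

Project the factors of that product on the spaces $\mathsf U_{b,s}$, one at a time. By (D.3), this changes the inner product by at most $3K\tau=\eta^2/M$. The result lies in the unit ball of $\mathcal V_{s+1}$, so
$$\|R_{s+1}\|^2\le\|R_s\|^2-\eta^4/M^2 .$$
The norms $\|R_s\|$ are nonincreasing and at most one. Hence $\|R_{s_*}\|\le2\eta$ and $\|\widehat F_{s_*}-F\|\le3\eta$.

On the exceptional event, of probability at most $2\eta^2$, the error is at most $2$. The mean squared error is therefore at most $17\eta^2$. □

## Appendix E. Proof of the lower bound in Theorem 3

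Suppose that at most $m/2$ linear functionals of a standard Gaussian vector $\xi\in\mathbb R^m$ are observed adaptively. Condition on the observations and on any internal randomness. By induction on the observations, $\xi$ is Gaussian, and its covariance is the projection on the common kernel of the functionals. Hence, for every estimate $\widehat\xi$,
$$\|\xi-\widehat\xi\|^2\text{ stochastically dominates a chi-square variable with }\lceil m/2\rceil\text{ degrees of freedom.}\tag{E.1}$$
By the Paley–Zygmund inequality, $\|\xi-\widehat\xi\|^2\ge m/8$ with probability at least $3/16$.

For $k\le d$ and $m=\binom dk$, define
$$Q(\mathbf x)=m^{-1/2}\sum_{|u|=k}\xi_u\prod_{j\in u}\sqrt3\,(2x_j-1).$$
The products are orthonormal. Each $\mathcal D^vQ(\mathbf x)$ is Gaussian with variance at most $12^k(k/d)^{|v|}$. A run of order $r$ of a fixed smooth function of $Q$ is determined by at most $(d+1)^r$ linear functionals of $\xi$. Thus, for every $a>0$ and every emulator $\widehat f$ based on $N$ such runs,
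$$N(d+1)^r\le m/2\quad\Longrightarrow\quad\mathbb P\big(\|\widehat f-aQ\|_2\ge a/3\big)\ge3/16.\tag{E.2}$$

Only the case $r<p\le d$ needs proof. Take $k=p$ and $f=\sin(aQ)$, with $a>0$ small and independent of $d$. Assumption (A1) is clear.

To check (A2), put $\upsilon(\mathbf x)=\mathbb E\,Q(\mathbf x)^2\le3^p$ and $a_1=3^{p/2}a$. The generating function of the Hermite polynomials gives
$$e^{iaQ}=\sum_{n,l\ge0}\frac{(ia)^n}{n!}\,\upsilon^{n/2}\mathrm{He}_n\big(Q/\sqrt\upsilon\big)\,\frac{(-a^2\upsilon/2)^l}{l!}.$$
The term $(n,l)$ is a polynomial of degree at most $n+l$ in $Q$ and $\upsilon$. Both have order at most $p$, so this term has order at most $p(n+l)$. Its $L_2$ norm in $(\xi,\mathbf X)$ is at most $a_1^{n+l}/\sqrt{n!\,l!}$.

For any $k\ge1$, only the terms with $n+l\ge s:=\lceil k/p\rceil$ contribute to $V_k(f)$. For $a_1\le1/6$,
$$(\mathbb EV_k(f))^{1/2}\le\sum_{j\ge s}\frac{(j+1)(\sqrt2a_1)^j}{\sqrt{j!}}\le\frac{(6a_1)^s}{\sqrt{s!}} .$$
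Since $k!\le(ps)!\le p^{ps}(s!)^p$ and $\beta\le1/p$, we obtain, for small $a$,
$$\mathbb EV_k(f)\le\frac{(36pa_1^2)^{k/p}}{(k!)^{1/p}}\le\frac{(T/50)^k}{(k!)^\beta}.$$
By Markov's inequality, (A2) fails with probability at most $1/49$.

The chain rule and Gaussian moment bounds give $\mathbb E\|\mathcal D^vf\|_4^4\le Ca^4d^{-2|v|}$ for $1\le|v|\le\max(r,1)$. They also give $\mathbb E\|f-aQ\|_2^2\le Ca^6$. For small $a$, (A3) therefore fails with probability at most $1/50$, and $\|f-aQ\|_2>a/6$ with probability at most $1/50$.

Combine these bounds with (E.2). If $N(d+1)^r\le\binom dp/2$, then with probability at least $1/8$ the model belongs to $\mathcal G_d(T,\beta,r)$ and $\|\widehat f-f\|_2\ge a/6$. The worst-case IMSE is then at least $a^2/288$. Take $\varepsilon_0=a/17$. □

## Appendix F. Proof of Proposition 2

**(i)** Fix a nonzero smooth function $h$, compactly supported in $(0,1)$, with mean zero and $|h|,|h'|\le1$. For independent random signs $\xi_{jl}$, put
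$$\ell(\mathbf x)=\frac a{\sqrt d}\sum_{j=1}^d\sum_{l=0}^{2N-1}\xi_{jl}\,h(2Nx_j-l),\qquad f=\sin\ell .$$
If $a\le1/2$ and $N\le\sqrt T$, then $|\partial_j\ell|\le\delta$, and so $f\in\mathcal B_d(\delta)$.

A run of any order is determined by $d$ of the signs. At least half of the $2Nd$ signs therefore remain unobserved, and they are conditionally independent and uniform. The summands are orthogonal, so $\mathbb E\|\widehat f-\ell\|_2^2\ge a^2\|h\|_2^2/2$. Khintchine's inequality gives $\mathbb E\ell^6\le15a^6$, and hence $\mathbb E\|f-\ell\|_2^2\le a^6$. Taking $a$ to be a small absolute constant proves (i).

**(ii)** Let $\xi$ be uniform on $[-1,1]^d$. Put $\ell=ad^{-1/2}\sum_j\xi_j(x_j-\tfrac12)$ and $f=\sin\ell$. Then $f\in\mathcal B_d(\delta)$ for $a\le\sqrt T$. Each run is determined by one linear functional of $\xi$.

The density of $\xi$ is at most $3^d$ times the standard Gaussian density. By (E.1) and the Chernoff bound for the chi-square distribution, with $s=10^{-4}$,
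$$\mathbb P\big(\|\xi-\widehat\xi\|^2\le sd/2\big)\le3^d(es)^{d/4}\le1/2 .$$
Thus $\mathbb E\|\widehat f-\ell\|_2^2\ge sa^2/48$, while again $\mathbb E\|f-\ell\|_2^2\le a^6$. Take $a$ to be a small absolute multiple of $\min(1,\sqrt T)$.

**(iii)** For linear emulators, take
$$f=\cos\Big(\omega+\delta\sum_j\xi_j\big(x_j-\tfrac12\big)\Big)\in\mathcal B_d(\delta),$$
with a uniform phase $\omega$ and independent signs $\xi_j$. Its covariance kernel is $\frac12\prod_j\cos(\delta(x_j-x_j'))$. This kernel has the eigenvalue $\frac12\alpha^k(1-\alpha)^{d-k}$ with multiplicity at least $\binom dk$, where
$$\alpha=\int_0^1\sin^2\big(\delta(x-\tfrac12)\big)\,dx\sim\frac T{12d}.$$
Given its randomness, a linear emulator takes values in a fixed space of dimension at most $N(d+1)^r$. If this is at most $\binom dk/2$, its average IMSE is at least
$$\frac14\binom dk\alpha^k(1-\alpha)^{d-k}\ \longrightarrow\ \frac{e^{-T/12}(T/12)^k}{4\,k!}>0 .$$

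For general emulators, take $f=aQ/\sqrt d$, with $Q$ of order $k$ as in Appendix E. Each $\mathcal D^vQ$ is multi-affine, so its largest absolute value is attained at a vertex. Apply a Gaussian union bound over the $4^d$ pairs of a set $v$ and a vertex. With probability at least $15/16$,
$$\|\mathcal D^vQ\|_\infty\le C_kd^{(1-|v|)/2}\qquad\text{for all }v .$$
The derivatives of order above $k$ vanish. So on this event $f\in\mathcal B_d(\delta)$, provided that $aC_k\le\min(1,T^{k/2})$. By (E.2), the worst-case IMSE is at least $a^2/(72d)$ whenever $N(d+1)^r\le\binom dk/2$. □

## References

[1] B. Adcock, Y. Sui, Compressive Hermite interpolation: sparse, high-dimensional approximation from gradient-augmented measurements, Constr. Approx. 50 (2019).

[2] A. Bačkurs, M. Bavarian, On the sum of $L_1$ influences, IEEE Conference on Computational Complexity (2014).

[3] A. Bressan, S. Imperatore, F. Locatelli, L. Tamellini, Sparse-grids-like surrogate models enhanced with gradient information, arXiv:2608.07210 (2026).

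[4] A. Cohen, R. DeVore, Approximation of high-dimensional parametric PDEs, Acta Numer. 24 (2015).

[5] P. Constantine, E. Dow, Q. Wang, Active subspace methods in theory and practice: applications to kriging surfaces, SIAM J. Sci. Comput. 36 (2014).

[6] X. Dai, P. Chien, Minimax optimal rates of estimation in functional ANOVA models with derivatives, arXiv:1706.00850 (2017).

[7] A. De, R. Servedio, Efficient deterministic approximate counting for low-degree polynomial threshold functions, STOC (2014).

[8] I. Dinur, E. Friedgut, G. Kindler, R. O'Donnell, On the Fourier tails of bounded functions over the discrete cube, Israel J. Math. 160 (2007).

[9] A. Eskenazis, P. Ivanisvili, Learning low-degree functions from a logarithmic number of random queries, STOC (2022).

[11] Y. Filmus, H. Hatami, N. Keller, N. Lifshitz, On the sum of the $L_1$ influences of bounded functions, Israel J. Math. 214 (2016).

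[12] M. Fornasier, K. Schnass, J. Vybíral, Learning functions of few arbitrary linear parameters in high dimensions, Found. Comput. Math. 12 (2012).

[13] A. Frieze, R. Kannan, Quick approximation to matrices and applications, Combinatorica 19 (1999).

[16] S. Heinrich, Ultraproducts in Banach space theory, J. Reine Angew. Math. 313 (1980).

[17] D. Kane, A structure theorem for poorly anticoncentrated Gaussian chaoses and applications to the study of polynomial threshold functions, FOCS (2012).

[18] D. Krieg, M. Ullrich, Approximation of functions: optimal sampling and complexity, arXiv:2602.02066 (2026).

[19] M. Lamboni, Weak derivative-based expansion of functions: ANOVA and some inequalities, Math. Comput. Simulation 194 (2022).

[20] M. Lamboni, Optimal ANOVA-based emulators of models with(out) derivatives, arXiv preprint (March 2025).

[21] E. Novak, H. Woźniakowski, Approximation of infinitely differentiable multivariate functions is intractable, J. Complexity 25 (2009).

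[22] D. Nualart, G. Peccati, Central limit theorems for sequences of multiple stochastic integrals, Ann. Probab. 33 (2005).

[23] R. O'Donnell, Analysis of Boolean Functions, Cambridge University Press (2014).

[24] R. O'Donnell, Y. Zhao, Polynomial bounds for decoupling, with applications, Computational Complexity Conference (2016).

[26] Z. Sun, Weight-adapted ANOVA kernels for high-dimensional periodic approximation, arXiv:2610.19409 (2026).

[27] M. Weimar, Tractability results for weighted Banach spaces of smooth functions, J. Complexity 28 (2012).
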